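# An $O(1+\log\log d/\log w)$-Approximation for Stack Rearrangement

Claude

*Autonomous unpublished manuscript*

**Abstract.** At most $wd$ labeled objects lie in $w+1\ge 3$ stacks of depth $d$ and must be rearranged by moving one top object at a time. Minimizing the number of moves is NP-hard. This work gives a deterministic polynomial-time algorithm that comes within a factor $O(1+\log\log d/\log w)$ of the optimum on every instance. The factor is constant whenever $w\ge(\log d)^{\varepsilon}$ for a fixed $\varepsilon>0$, and it is $O(\log\log d)$ even with three stacks. The guarantee follows from an entropy measure of the instance that bounds the optimum from both sides. Each of the two bounds is attained up to a constant. With the same amount of free space, the same ratio is obtained for container pre-marshalling. The column-labeled problem is approximated within an absolute constant.

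## I. Introduction

Shelves, stacked parking lots and container yards save space by exposing only one end of each stack. The price is paid when their contents must be reordered, since every relocation costs a grasp or a crane cycle. Some reorderings are much easier than others, even when they involve the same objects. A planner should therefore be judged against the best solution of the instance in front of it.

Han, Stiffler, Bekris and Yu [1] formulated this task for $n\le wd$ objects in $w+1$ stacks of depth $d$, where $w\ge2$. They gave fast algorithms with worst-case bounds, as well as search methods that are optimal or nearly so but have no polynomial time bound. This paper obtains polynomial running time and a guarantee relative to the optimum together. With logarithms to base 2, let

$$\rho=1+\frac{\log\log(4d)}{\log w}.$$

The following results hold for all $w\ge 2$ and $n\le wd$.

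- Labeled stack rearrangement has a polynomial-time $O(\rho)$-approximation (Theorem IV.1). For every fixed $c$, this is a constant factor throughout the range $d\le 2^{w^c}$.
- The optimum of each instance lies, up to absolute constants, between two values of one entropy formula, taken to base $w$ and to a base of order $w\log n$ at most. Both ends are attained (Section IV).
- Pre-marshalling, where any arrangement with sorted stacks is acceptable, has a polynomial-time $O(\rho)$-approximation (Theorem V.1). Column-labeled rearrangement has an $O(1)$-approximation (Corollary V.1).

The central observation concerns an arbitrary solution. The objects that it moves $k$ times fall into $(w\log n)^{O(k)}$ classes. Within each class, the final order is obtained by complementing a fixed set of bits in the initial ranks. There are only $O(n)$ such sets of bits, so large classes can be found by computing longest increasing subsequences, without knowing the solution. Conversely, any partition into such classes can be turned into a plan that respects the capacities.

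**Related Work:** The algorithm of [1] uses $O(wd\max\{\log w,\log d\})$ actions. Szegedy and Yu [2] use $O(3^jwd)$ actions when $d=w^{j/2}$. On instances where $\Omega(wd)$ objects must move, these bounds imply a logarithmic ratio, and a constant ratio when $d$ is polynomial in $w$. Geft [3] proved NP-hardness already for $d=3$. For unbounded stacks, the word-length estimate of Burillo et al. [4] for Houghton's groups amounts to a logarithmic ratio on every instance. Compared with these results, the present ratio is doubly logarithmic at worst, and the constant-factor range grows from polynomial to exponential depth.

Felsner and Pergel [5] study worst-case sorting in networks of stacks. König and Lübbecke [6] prove inapproximability in a model with an input and an output whose use is not counted. Here every action is counted. Pre-marshalling is NP-hard at fixed depth and has been approached by exact and heuristic search [7], [8]. No earlier constant-factor guarantee for unbounded depth is known to the author.

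Several tools are borrowed. Entropies of partitions into monotone subsequences appear in adaptive sorting [9], and greedy entropy minimization appears in [10]. Section III extends the two-way split of [1] and uses the idea of [2] of spreading objects over the tops of other stacks and later undoing this. The covering argument in Section V adapts the local ratio analysis of Bar-Noy et al. [11].

## II. Problem Formulation

There are $w+1$ stacks of capacity $d$, with $w\ge2$, holding $n\le wd$ distinct objects. An *arrangement* gives each object a position, that is, a stack and a height above its bottom, with no gaps. No stack is required to be empty. An *action* moves the top object of one stack onto another stack that is not full.

**Problem 1. Labeled Stack Rearrangement (LSR).** Given arrangements $\pi_I$ and $\pi_G$, transform $\pi_I$ into $\pi_G$.

**Problem 2. Column-Labeled Stack Rearrangement (C-LSR).** Given $\pi_I$ and a goal stack for each object, with at most $d$ objects per goal stack, bring every object to its goal stack.

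**Problem 3. Pre-Marshalling (PM).** Given $\pi_I$ and an integer key $y(o)$ for each object, with ties allowed, make every stack *sorted*: its keys must be nondecreasing from top to bottom.

In each problem, $\mathrm{OPT}$ is the least number of actions. All implied constants are absolute.

The *reading order* of an arrangement lists the stacks by index, each from top to bottom. A set of objects is *top-closed* if it contains every object lying above one of its members. Any sequence of actions can be run backwards, and its effect on positions does not depend on which objects occupy them.

## III. Structural Analysis

This section shows that three operations on lists can be performed at a constant number of actions per entry, despite the capacities. A *pass of length $\lambda$* acts on the first $\lambda$ entries of a list in one of the following ways.

- A *split* sorts them stably by a label that takes at most $w$ values.
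- A *merge* is the inverse of a split. It interleaves at most $w$ consecutive segments, preserving the order within each.
- A *flip* cuts them into any number of consecutive blocks and reverses each block in place.

**Lemma III.1.** Suppose that the entries of a list form $W$ classes, each appearing in a target list in the same or the opposite order. Then $2\lceil\log_wW\rceil$ splits and merges and one flip produce the target. The flip is unnecessary if no class is reversed.

*Proof.* Radix sort by class, using $\lceil\log_wW\rceil$ splits, and flip the reversed classes. The result is also the radix sort of the target. Undo that sort by merges. ∎

An arrangement is *standard* if stacks $1,\dots,w$ are full and stack $w+1$, the *buffer*, is empty. The next three lemmas start and end in standard arrangements. They restore all objects other than those being rearranged.

**Lemma III.2.** A pass on the contents of one full stack takes $O(d)$ actions.

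*Proof.* To split stack $P$, let $c_j$ be the number of its objects with label $j$, and let $Q_1,\dots,Q_{w-1}$ be the other full stacks. Move $c_j$ objects from each $Q_j$ to the buffer. Deal out $P$, sending label $j<w$ to $Q_j$ and label $w$ to the buffer, which then holds exactly $d$ objects. Return labels $w,w-1,\dots,1$ to $P$ and restore the $Q_j$. Each label class was reversed twice, so the sort is stable. A merge is a split run backwards.

Next consider a flip of only the top $s\le d/2$ objects of $P$. Move $s$ objects from another full stack $Q$ to the buffer, and move the $s$ objects of $P$ to $Q$. Take the blocks from last to first, moving each from $Q$ to the buffer and then to $P$. Each block is reversed three times, and the buffer never holds more than $2s$ objects. Finally restore $Q$.

For a general flip, assume $d\ge2$ and cut $P$ into at most three segments of size at most $\lfloor d/2\rfloor$. These cuts may divide some blocks into pieces. Bring each segment to the top by a split, reverse its blocks and pieces, and return it by a merge.

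Only the order of the pieces can now be wrong. In general, $c$ extra cuts create at most $2c$ pieces, and all uncut blocks together form one correctly ordered class. Lemma III.1 with $W\le2c+1$ therefore completes the flip using only splits and merges. Here $c\le2$. ∎

Fix a linear order $\prec$ on the objects. Suppose that $r$ full stacks are each ordered by $\prec$, and that their objects are reassigned among them, $d$ to each. A *regrouping* delivers every object to its assigned stack and leaves each stack ordered by $\prec$.

**Lemma III.3.** If $r\le2$ or $r^3+r\le w$, then regrouping $r$ stacks takes $O(rd)$ actions.

*Proof.* The case $r=1$ is trivial. For $r=2$, equally many objects leave each stack. Bring them to the top by splits and exchange them through the buffer. Each stack then consists of two monotone runs, and Lemmas III.1 and III.2 order it.

Otherwise, draw an arc for each object from its current stack to its assigned stack, allowing loops. Indegrees equal outdegrees. Repeatedly choose a simple directed cycle and remove as many copies of it as possible. Each step exhausts an ordered pair of stacks, so there are at most $r^2$ steps. If a cycle is removed $s$ times, each of its arcs defines a *batch* of $s$ objects with a common source and destination. There are at most $r^3$ batches. Give each its own *helper* among the other $w-r$ full stacks.

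*Load* each of the $r$ stacks $P$ as follows. For every batch with source $P$, make room for it by moving objects from its helper to the buffer. This moves $d$ objects in total. Deal $P$ onto these helpers, and empty the buffer into $P$. After all loading, every batch lies on top of its helper and the arrangement is standard.

Now shift the batches of each cycle, which have equal sizes. The batch with destination $P$ replaces the batch of that cycle with source $P$. With one batch waiting in the buffer, this takes at most two actions per object.

Run the loading backwards. Objects outside the batches return to their original positions, and each $P$ receives the batches assigned to it. Every step preserved or reversed the order within a batch. Thus $P$ is a union of at most $r^2\le w$ monotone subsequences, and Lemmas III.1 and III.2 order it in $O(d)$ actions. ∎

**Lemma III.4.** A pass of length $\lambda$ on the reading order of a standard arrangement takes $O(\lambda)$ actions.

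*Proof.* The first step is to regroup any $q\le w$ stacks in $O(qd)$ actions. Put
$$r=\max\{2,\lfloor(w/2)^{1/3}\rfloor\},\qquad g=\lfloor r/2\rfloor+1 .$$
Color the $q$ destinations with $g$ colors, using each at most $\lceil q/g\rceil$ times. Give each object the color of its destination.

While more than $r$ stacks are unfinished, take $r$ of them. If they contain $n_c$ objects of color $c$, then
$$\sum_c\lfloor n_c/d\rfloor\ge r-g+1\ge r/2 .$$
Lemma III.3 can therefore make at least $r/2$ of them monochromatic. Declare those finished. When at most $r$ stacks remain, every color count among them is a multiple of $d$, so one more regrouping finishes them all. The cost so far is $O(qd)$.

Recurse within each color. The recursion depth is at most $\lceil\log_gw\rceil=O(1)$, since $g\ge2$ and $g=\Omega(w^{1/3})$. Each stack then holds the objects of a single destination. At most $q-1$ two-stack regroupings put them in place.

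Now let $\lambda=qd$. For a split, take $\prec$ to be the current order, regroup the objects into their final stacks, and split each stack by the given labels. A merge is the reverse. For a flip, cut at the $q-1$ stack boundaries and flip within each stack. Correct the pieces as in Lemma III.2, with $W\le2q-1\le w^2$.

For any other $\lambda>d$, extend the pass by fixed entries to the next multiple of $d$. For $\lambda<d$, use only the top $\lambda$ positions of each full stack and the bottom $\lambda$ positions of the buffer. These form a standard arrangement of capacity $\lambda$. ∎

A guarantee on every instance must not charge for objects that could stay where they are. The next proposition avoids such charges and removes the assumption of a standard arrangement.

**Proposition III.1.** Let $Z$ be a set of $z$ objects that is top-closed in arrangements $\pi$ and $\pi'$, and let all other objects have the same positions in both. Suppose that given passes of total length $L$ turn the reading order of $Z$ in $\pi$ into that in $\pi'$. Then $O(z+L)$ actions, computable in polynomial time, transform $\pi$ into $\pi'$.

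*Proof.* Assume $z\ge1$.

*(i) Reducing the capacity.* Put $D=\min\{d,z\}$, and let stack $i$ hold $a_i$ objects outside $Z$. Its *window* consists of the $D$ positions directly above height $\min\{a_i,d-D\}$. The windows contain $Z$ in both arrangements.

They also contain at least $D$ free positions. To see this, call stack $i$ *low* if $a_i<d-D$, which forces $D=z$.

- If no stack is low, all free positions lie in windows, and there are at least $d$ of them.
- If exactly one stack is low and it holds $s$ objects of $Z$, its window has $D-s$ free positions. The other stacks hold at most $wd-s$ objects, so their windows have at least $s$ more.
- If at least two stacks are low, their windows have at least $2D-z=D$ free positions.

The windows thus form an instance of capacity $D$ with at most $wD$ objects. Restrict attention to it, so that $d\le z$ from now on.

*(ii) Reaching standard arrangements.* Let $Z^+$ consist of $Z$ and the other objects of stack $w+1$, so that $|Z^+|\le2z$. In $\pi'$, empty stack $w+1$ by filling other stacks one after another. Bring $\pi$ to the same stack heights by transfers from stacks that are too high to stacks that are too low, continuing each transfer until one of its two heights is correct. Each side uses at most $w$ transfers and moves only objects of $Z^+$, each at most once.

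Fill stacks $1,\dots,w$ by inserting dummy objects at their bottoms, identically on both sides. Actions on dummies will simply be omitted, which leaves all other actions valid.

*(iii) Gathering $Z^+$.* Group the stacks that meet $Z^+$ greedily, in order, so that each group contains at most $d$ objects of $Z^+$. Two consecutive groups contain more than $d$. The number $q$ of groups therefore satisfies $qd\le2|Z^+|+d\le5z$.

For each group, move its objects of $Z^+$ to the buffer, stack by stack. Refill the other stacks of the group from its first stack, and empty the buffer into the first stack. The same $O(z)$ actions apply on both sides. The resulting standard arrangements agree outside $Z^+$, and $Z^+$ lies in $q$ stacks. Renumber these as $1,\dots,q$.

*(iv) Applying the passes.* On either side, consider objects of $Z^+$ that started in the same stack and shared the same transfer, or no transfer, in (ii). Their order has been preserved or reversed. There are $O(w)$ such classes.

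By Lemma III.1, $O(1)$ passes of length $qd$ bring the list into the following form: $Z$ in its original reading order, then $Z^+\setminus Z$ in its original reading order, then the other entries in their current order. The last two parts are identical on the two sides. Apply the given passes to the first part, and then run the preparation of $\pi'$ backwards. By Lemma III.4, the total cost is $O(z+L)$. ∎

## IV. Fundamental Bounds on Optimality

Let $X$ be a set of $m\ge1$ objects with integer keys $y(o)$. Let $x(o)\in\{0,\dots,m-1\}$ be the rank of $o$ within $X$ in the reading order of $\pi_I$. Put $h=\lceil\log m\rceil$, and write $\oplus$ for bitwise exclusive or.

A *mask* is an integer $0\le\mu<2^h$. Its *weight* $\kappa(\mu)$ is the least number of terms $2^\ell-1$, with $0\le\ell\le h$, whose exclusive or is $\mu$. Such terms describe flips:

> **(F)** If a set is listed by increasing $x\oplus\nu$, then objects with equal $\lfloor x/2^\ell\rfloor$ are consecutive. Reversing each of these blocks lists the set by increasing $x\oplus\nu\oplus(2^\ell-1)$.

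A set $S\subseteq X$ is a *$\mu$-chain* if $y$ is nondecreasing when $S$ is listed by increasing $x\oplus\mu$. Every subset of a $\mu$-chain is a $\mu$-chain. For $b\ge2$, define

$$\Phi_b=\min\sum_j|S_j|\left(1+\kappa(\mu_j)+\log_b\frac m{|S_j|}\right),$$

where the minimum is over all partitions of $X$ into nonempty sets $S_j$ and all masks $\mu_j$ such that $S_j$ is a $\mu_j$-chain. Every object contributes at least 1, and singletons are $0$-chains, so

$$m\le\Phi_b\le m(1+\log_bm).\tag{1}$$

Put $\beta=2(w+1)(h+1)$. Since $h+1\le\log w+\log(4d)\le w\log(4d)$, it follows that $\beta\le w^4\log(4d)$. Hence

$$\Phi_w\le\frac{\log\beta}{\log w}\,\Phi_\beta\le4\rho\,\Phi_\beta.\tag{2}$$

The lower bound comes first. It rests on a description of what a stay in one stack can do to an order.

**Lemma IV.1.** In a sequence of actions, let each $o\in S\subseteq X$ have a designated stay in one common stack, from the action that brings it there to the next action that moves it. Suppose that the arrivals occur in increasing order of $x\oplus\nu$ for a mask $\nu$. Then $S$ can be partitioned into at most $2(h+1)^2$ sets, in each of which the departures occur in increasing order of $x\oplus\nu\oplus(2^\ell-1)$ for some $0\le\ell\le h$.

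*Proof.* The stays are time intervals $J(o)$, and any two are nested or disjoint. Let $N(o)$ count the objects $o'\in S$ with $J(o')\subseteq J(o)$. For $0\le j\le h$, let $S_j$ consist of the objects with $2^j\le N(o)<2^{j+1}$.

No interval from $S_j$ contains two disjoint intervals from $S_j$, since its count would exceed $2^{j+1}$. Thus $S_j$ divides into *nests*: the intervals of one nest are totally ordered by inclusion, and different nests are disjoint in time. Each nest is consecutive in the arrival order of $S_j$. The departure order is obtained by reversing every nest.

For each nest, take the smallest integer interval containing its values of $x\oplus\nu$. For fixed $j$ these intervals are disjoint. Decompose each into its maximal dyadic intervals, which have the form $[a2^\ell,(a+1)2^\ell)$. At most two of each length occur.

Label an object by $(j,\ell,e)$, where $2^\ell$ is the length of its dyadic interval and $e\in\{1,2\}$ tells which one of that length it is. Two objects with the same label belong to the same nest exactly when they have equal $\lfloor x/2^\ell\rfloor$. The claim follows from (F). ∎

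**Proposition IV.1.** Suppose that a sequence $A$ of actions starts at $\pi_I$ and moves every object of $X$. Suppose also that at the end the keys of the objects of $X$ are nondecreasing from top to bottom in each stack. Then $|A|\ge\Phi_\beta/4$, even if $A$ ignores the capacities.

*Proof.* Classify the objects of $X$ by the sequence of stacks they visit. A class whose objects move $k$ times has one of at most $(w+1)^{k+1}$ sequences. Its objects leave their first stack in increasing order of $x$.

Departure from one stack is arrival at the next. Lemma IV.1 can therefore be applied successively to the $k-1$ intermediate stays, refining the class each time. The top-to-bottom order in the last stack is the reverse of the arrival order, which adds the term $2^h-1$. Each resulting class is thus a chain with a mask of weight at most $k$.

The number of resulting classes with $k$ moves is at most
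$$(w+1)^{k+1}\bigl(2(h+1)^2\bigr)^{k-1}\le2^{-k}\beta^{2k}.$$
Writing $k_S\ge1$ for the number of moves of each object in class $S$, this gives $\sum_S\beta^{-2k_S}\le1$. By concavity of the logarithm,
$$\sum_S\frac{|S|}m\log_\beta\frac{m\,\beta^{-2k_S}}{|S|}\le\log_\beta\sum_S\beta^{-2k_S}\le0 .$$
Hence $\sum_S|S|\log_\beta(m/|S|)\le2\sum_S|S|k_S$, and
$$\Phi_\beta\le\sum_S|S|(1+3k_S)\le4|A|.\qquad∎$$

For the upper bound, the best partition is not needed. A greedy one suffices.

> **Algorithm 1: Greedy-Chains.** For rounds $t=1,2,\dots$, until every object is assigned:
> 1. Go through the masks $\mu$ with $\kappa(\mu)\le t$.
> 2. For each, while the largest $\mu$-chain of unassigned objects has size at least $m/w^t$, record it and assign its objects to $G_t$.

A largest $\mu$-chain is a longest nondecreasing subsequence and is found in $O(m\log m)$ time. There are at most $2m$ masks. There are $O(\log m)$ rounds, because singletons qualify once $w^t\ge m$. At most $m$ searches succeed, so the algorithm takes $O(m^2\log^2m)$ time.

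**Lemma IV.2.** Passes of total length at most $18\Phi_w$, computable in polynomial time, turn the list of $X$ in increasing order of $x$ into a list sorted by $y$.

*Proof.* Let $t(o)$ be the round in which $o$ is assigned. Take a $\mu$-chain $S$ from a partition attaining $\Phi_w$, and put
$$t_0=\max\bigl\{1,\ \kappa(\mu),\ \lceil\log_w(m/|S|)\rceil\bigr\}\le1+\kappa(\mu)+\log_w(m/|S|).$$
After any round $t\ge t_0$, the unassigned part of $S$ is still a $\mu$-chain. Its size is therefore less than $m/w^t\le|S|w^{t_0-t}$. Summing over $t$ gives $\sum_{o\in S}t(o)\le(t_0+2)|S|$. Consequently,
$$\sum_tt|G_t|\le\Phi_w+2m\le3\Phi_w.\tag{3}$$

The set $G_t$ consists of at most $w^t$ recorded chains, each with a mask of weight at most $t$. Suppose that it is at the front of the list, in increasing order of $x$. Then $t$ splits make the chains consecutive. By (F), $t$ flips sort all of them simultaneously, each according to its own mask. Finally $t$ merges sort $G_t$. These passes have total length $3t|G_t|$.

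The set $G_{\ge t}=G_t\cup G_{t+1}\cup\cdots$ is sorted recursively, starting from increasing order of $x$ at the front of the list. Split $G_{\ge t+1}$ to the front and sort it. Split $G_t$ to the front and sort it as above. Merge the two. Starting at $t=1$, the total length is at most
$$3\sum_t|G_{\ge t}|+3\sum_tt|G_t|=6\sum_tt|G_t|\le18\Phi_w,$$
by (3). ∎

In an LSR instance, call an object *settled* if it and all objects below it already have their goal positions. Let $X$ consist of the unsettled objects, and let $y(o)$ be the rank within $X$ in the reading order of $\pi_G$. If $X$ is empty, the instance is already solved.

**Theorem IV.1.** There is an absolute constant $C$ such that every LSR instance with $w\ge2$, $n\le wd$ and $\pi_I\ne\pi_G$ satisfies
$$\tfrac14\Phi_\beta\le\mathrm{OPT}\le C\,\Phi_w .$$
A solution with at most $C\Phi_w\le16C\rho\cdot\mathrm{OPT}$ actions can be computed in deterministic polynomial time.

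*Proof.* If an object never moves, neither does anything below it, so it is settled. Every solution therefore moves all of $X$, and Proposition IV.1 gives the lower bound.

The set $X$ is top-closed in both arrangements, which agree outside it. Lemma IV.2 and Proposition III.1 give a solution with $O(m+\Phi_w)=O(\Phi_w)$ actions. The ratio follows from (2). ∎

The gap between the two bases cannot be removed by a better analysis, as the next family shows.

**Proposition IV.2.** Let $h\ge2$ and $n=m=d=2^h$. Place all objects in stack 1 in both arrangements, with $y=x\oplus\alpha$, where $\alpha$ is the $h$-bit number $1010\ldots$ Then $\Phi_b=\Theta(m(1+h/\log b))$ for all $b\ge2$, and $\mathrm{OPT}=\Theta(\Phi_\beta)$ for all $w\ge2$. In particular, with three stacks,
$$\mathrm{OPT}=\Theta\!\left(\frac{n\log n}{\log\log n}\right).$$

*Proof.* For two members of a $\mu$-chain $S$, the highest bit in which their ranks $x$ differ must be a bit where $\mu$ and $\alpha$ agree. Hence $\log|S|$ is at most the number of such bits.

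Form $\lfloor h/2\rfloor$ disjoint pairs of adjacent bit positions. The two bits of $\mu$ differ in at most $\kappa(\mu)$ pairs. In every other pair, $\mu$ disagrees with $\alpha$ once. Thus $\log(m/|S|)\ge\lfloor h/2\rfloor-\kappa(\mu)$, which gives $\Phi_b\ge m(1+\lfloor h/2\rfloor/\log b)$. With (1), this proves the first claim.

Since $\log\beta=\Theta(\max\{\log w,\log h\})$, Theorem IV.1 reduces the second claim to solving the instance in $O(mh/\log h)$ actions on three stacks. Capacity is no constraint here, because $n=d$.

Cut the ranks into digits of at most $g=\lceil(\log h)/2\rceil$ bits. Sets of objects with common leading digits are the nodes of a tree of height $H=\lceil h/g\rceil$, with at most $K=2^g\le2\sqrt h$ children per node. The goal is obtained by reordering the children of each node. This is done in rounds $j=1,\dots,K$. In round $j$, every node moves the child that should finish $j$-th, if there is one, behind its other children.

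One recursive transfer from stack 1 to stack 2 performs a whole round. A leaf is transferred by one action. For any other node, go through the children in their current order, parking the selected child on stack 3 and transferring the others recursively. Then return the parked child to stack 1 and transfer it recursively. After transferring the root, move everything back to stack 1.

Over all rounds, each object is parked once per level. The total number of actions is $2m(K+H)=O(mh/\log h)$. ∎

*Remark.* The upper end of Theorem IV.1 is attained as well. By the counting argument of [1], some goal order of the same $m$ objects needs $\Omega(mh/\log w)$ actions, which is $\Omega(\Phi_w)$ for $w\le m$ by (1). Inequality (1) also gives the worst-case bound $O(wd(1+\log d/\log w))$, matching the lower bounds of [1].

## V. Solvers for Other Goals

**Corollary V.1.** For $w\ge2$ and $n\le wd$, C-LSR has a polynomial-time $O(1)$-approximation.

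*Proof.* Let $Z$ consist of the objects that are in a wrong stack or lie above such an object. All of them must move. Two splits sort $Z$ by goal stack, and placing the resulting segments above the other objects gives a valid goal arrangement. Proposition III.1 reaches it in $O(|Z|)$ actions. ∎

*Remark.* Theorem IV.1 also covers all feasible instances of the variant GLSR of [1], in which only $f<d$ positions are free. The bottom $d-f$ objects of every stack can never move. The rest is an LSR instance with capacity $f$ and $wf$ objects.

Pre-marshalling has a further difficulty: the solver must decide which well-placed objects to disturb. The *base* of stack $i$ is its longest sorted bottom segment in $\pi_I$. Let $s_i$ be its size, and let $X$ be the set of objects outside the bases. Every solution moves all of $X$.

For each key value $p$, let $c_i(p)$ count the objects in base $i$ with key less than $p$. Let $B(p)$ count the objects of $X$ with key at least $p$.

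Suppose that $X$ and the top $e_i\le s_i$ objects of each base are taken out. An object of key $p$ may be placed over what remains of stack $i$ exactly when $e_i\ge c_i(p)$. Call such a stack *open at $p$*. It has $d-s_i+e_i$ free positions, and $e_i-c_i(p)$ of its removed base objects have key at least $p$. A stack that is not open has no such removed base object. The removed objects can therefore be put back to form sorted stacks only if

$$\sum_{i:\ e_i\ge c_i(p)}\bigl(d-s_i+c_i(p)\bigr)\ge B(p)\quad\text{for all }p.\tag{4}$$

This condition is also sufficient. The open sets grow as $p$ decreases, so the objects can be assigned in decreasing order of key, each to any open stack with room. Comparisons of supply and demand of this kind underlie the lower bound of [8].

Let $E^*$ be the minimum of $\sum_ie_i$ subject to (4). The choice $e_i=s_i$ is feasible, and $\mathrm{OPT}\ge|X|+E^*$.

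**Lemma V.1.** A solution of (4) with $\sum_ie_i\le24E^*$ can be found in polynomial time.

*Proof.* For each stack $i$ and integer $j\ge0$, create a *task* $T=(i,j)$ of cost $2^j$ on the interval $\{p:2^j\le c_i(p)<2^{j+1}\}$, provided it is nonempty. Its *supply* $u_T(p)$ is $d-s_i+c_i(p)$ on this interval and zero elsewhere. On the interval, the supply varies by a factor of at most 2. A *cover* is a set of tasks whose total supply at each $p$ is at least
$$B'(p)=B(p)-\sum_{i:\ c_i(p)=0}(d-s_i).$$

A solution of (4) gives the cover $\{(i,j):2^j\le e_i\}$, of cost at most $2\sum_ie_i$. Conversely, given a cover, set $e_i=\min\{s_i,2^{j+1}\}$ for the largest $j$ chosen for stack $i$, or $e_i=0$ if there is none. This satisfies (4), and $\sum_ie_i$ is at most twice the cost. It remains to approximate the cheapest cover within a factor of 6.

Start with $F=\emptyset$, and repeat the following while $F$ is not a cover.

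1. Choose $p^*$ maximizing the deficit $B'(p)-\sum_{T\in F}u_T(p)$, and call this deficit $R$.
2. Lower the remaining cost of each $T\notin F$ by $\delta\min\{u_T(p^*),R\}$, where $\delta$ is as large as nonnegative costs allow.
3. Add to $F$ a new task whose remaining cost is zero.

Afterwards, examine the tasks in reverse order of addition and delete each one that is not needed. Let $\mathcal C$ be the resulting cover.

Fix an iteration, with the values $F,p^*,R$ at its start. For every cover, the sum of $\min\{u_T(p^*),R\}$ over its tasks outside $F$ is at least $R$. The claim is that for $\mathcal C$ this sum is at most $6R$.

By the deletion order, each $T\in\mathcal C\setminus F$ has a *witness* in its interval, a point where $(\mathcal C\cup F)\setminus\{T\}$ has too little supply. Consider those of these tasks that contain $p^*$ and have witness at least $p^*$. Let $T_0$ have the smallest witness $p_0$. All the others contain $p_0$, so their total supply there is less than the deficit of $F$ at $p_0$, which is at most $R$. Their total supply at $p^*$ is therefore at most $2R$, and $T_0$ contributes at most $R$ to the sum. Tasks with witnesses below $p^*$ contribute at most $3R$ by symmetry. This proves the claim.

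Every task of $\mathcal C$ had its whole cost removed, so $\mathcal C$ costs at most $6\sum\delta R$, summed over the iterations. Every cover costs at least $\sum\delta R$. ∎

**Theorem V.1.** For $w\ge2$ and $n\le wd$, PM has a deterministic polynomial-time $O(\rho)$-approximation.

*Proof.* Assume $X\ne\emptyset$. Let $Z$ consist of $X$ and the base objects selected by Lemma V.1. It is top-closed, and $|Z|\le|X|+24E^*\le24\,\mathrm{OPT}$.

In the reading order of $Z$, split $X$ to the front and sort it by Lemma IV.2. The list now consists of at most $w+2$ sorted runs, which two merges combine. Assign its objects to stacks using (4), and sort stably by assigned stack with two splits. Placing these segments over the retained objects defines an arrangement in which every stack is sorted.

Proposition III.1 reaches this arrangement in $O(|Z|+\Phi_w)$ actions, where $\Phi_w$ refers to $X$ and its keys. Proposition IV.1 applies to every solution of PM, so $\Phi_w\le16\rho\cdot\mathrm{OPT}$ by (2). ∎

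## VI. Conclusion

With at least three stacks and one stack's worth of free space, labeled rearrangement and pre-marshalling can be solved in polynomial time within a factor $O(1+\log\log d/\log w)$ of the optimum on every instance. The results are theoretical. The constants in Section III have not been optimized, and no experimental comparison with search methods is claimed.

A constant ratio for a fixed number of stacks is not proved here. Proposition IV.2 shows what a solver achieving it would have to exploit: a single sweep through three stacks can reorder blocks at many scales at once, and $\Phi_w$ does not account for this saving.
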